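\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\M}{\mathsf{M}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Entanglement Raises the Low-Rate Error Exponent of Every Nontrivial DMC without Zero-Error Capacity, but Not of the Perfect One-Cold Poisson Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shared entanglement does not change the capacity of a classical channel. We show that it does change the error exponent. For every discrete memoryless channel (DMC) with positive capacity and no zero-error capacity, such as a noisy binary symmetric or erasure channel, entanglement-assisted codes have a strictly larger exponent than the best unassisted codes at all sufficiently small positive rates. No feedback or list decoding is used. The same holds for the Gaussian channel, the peak-limited Poisson channel, and the one-cold Poisson channel (OCPC) with $2\le\sL<\infty$ bands and leakage $\alpha\neq1$. The gain that we establish is small. On these OCPCs, maximally entangled states cannot exceed the unassisted zero-rate exponent. The perfect OCPC behaves differently: its exponent remains $1-R$ at every rate $0<R<1$, whatever finite-dimensional state is shared.
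\end{abstract}

\section{Introduction}

Is the reliability of a classical channel a property of the channel alone? Li \cite{li} proposed the perfect one-cold Poisson channel (OCPC) as a currency of information, and found exactly how well it carries a message. In particular, its error exponent at rate $R$ is $1-R$. The value of a currency should not depend on who holds it. It is therefore natural to ask whether an encoder and a decoder who share entanglement can do better, and to ask the same of the binary symmetric channel (BSC), the binary erasure channel (BEC) and the additive white Gaussian noise (AWGN) channel.

At high rates they cannot. Entanglement leaves the capacity unchanged \cite{bsst}. The meta-converse, and with it the sphere-packing bound, holds for all non-signalling codes \cite{matthews}, so the exponent above the critical rate is unchanged too. The other place where the unassisted exponent is known exactly is the limit of zero rate, where it is fixed by a Plotkin-type bound on the distances between codewords \cite{shannon59,gallager,sgb,wyner}. Non-signalling correlations can exceed this limit \cite{umlaut}, but such correlations are in general stronger than entanglement.

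Entanglement is known to help in more special situations. It lowers the error probability of a single use of certain channels \cite{prevedel}, and raises the capacity of certain channels with state \cite{yaojafar}. It also improves zero-error communication over channels built from particular graphs \cite{clmw,leung}, and hence the exponent of some of those channels. The role of the shared state in zero-error coding is studied in \cite{mancinska}. These zero-error methods cannot overcome the Plotkin bound, since entanglement-assisted zero-error codes obey Schrijver's bound \cite{cmrssw}. To our knowledge, no gain in the ordinary error exponent was known for the BSC, the BEC, the AWGN channel or the Poisson channel.

In this paper, we show that such a gain is the rule, and that the perfect OCPC is an exception. Our results are as follows.
\begin{itemize}
\item For every DMC with positive capacity and no zero-error capacity, there are entanglement-assisted codes of positive rate whose exponent exceeds the unassisted zero-rate exponent. This also holds for the AWGN channel, the peak-limited Poisson channel, and the $(\sL,\alpha)$-OCPC with $2\le\sL<\infty$, $\alpha\ne1$ (Theorem \ref{thm:main} and Corollary \ref{cor:main}).
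\item On these OCPCs, codes that use a maximally entangled state, of any dimension, cannot exceed the unassisted zero-rate exponent (Theorem \ref{thm:me}).
\item On the perfect OCPC with duration $T$, every entanglement-assisted code with $16\le\M\le16e^{T}$ messages has error probability at least $2^{-10}\M e^{-T}$. This is within a constant factor of the unassisted optimum (Theorem \ref{thm:perfect}).
\end{itemize}
In the first result, both the gain and the range of rates that we obtain are very small. We do not determine the assisted exponent there.

\subsection*{Notations}

Rates are in nats, and $[n]:=\{1,\ldots,n\}$. Hilbert spaces are finite-dimensional, and $\preceq$ is the positive semidefinite order. For a function $f$ on $\{\pm1\}^k$, $\|f\|_q$ is its $L^q$ norm under the uniform distribution. For an operator, $\|A\|$ is the operator norm. The symbol $\tau$ denotes a trace with a specified normalization, and $\|A\|_2^2:=\tau(A^*A)$. The output density of a channel for an input letter or word $x$ is $W_x$, and $\int$ is integration over outputs.

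\section{Entanglement-Assisted Error Exponents}

In the $(\sL,\alpha)$-OCPC \cite{li}, the input is a measurable function $x:[0,T]\to[\sL]$. The output is a Poisson process on $[\sL]\times[0,T]$ whose intensity is $\alpha$ on the graph of $x$ and $1$ elsewhere. The perfect OCPC has $\sL=\infty$ and $\alpha=0$.

\begin{defn}
In an \emph{entanglement-assisted code}, the encoder and the decoder share a pure state. Given a uniform message $m\in[\M]$, the encoder applies to its half a measurement $(P_{m,x})_x$ with finitely many outcomes, each of which is a channel input, and transmits the outcome. Given the output $y$, the decoder applies a measurement $(D_m(y))_{m\in[\M]}$ to its half. Let $\epsilon_{\mathrm{ea}}^*(T,\M)$ be the infimum of the average error probability for duration or blocklength $T$, and let
\[
E_{\mathrm{ea}}(R):=\liminf_{T\to\infty}T^{-1}\ln\big(1/\epsilon_{\mathrm{ea}}^*(T,\lceil e^{TR}\rceil)\big).
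\]
We use the subscript $\mathrm{me}$ when the state must be maximally entangled, and no subscript for unassisted codes.
\end{defn}

For a memoryless channel with finite input alphabet $\mathcal X$ and arbitrary output alphabet, define
\[
d(a,b):=-\ln\int\sqrt{W_aW_b},\qquad E^*:=\max_{Q}\sum_{a,b\in\mathcal X}Q(a)Q(b)d(a,b),
\]
where $Q$ ranges over distributions on $\mathcal X$. A DMC has no zero-error capacity if and only if $d$ is finite. In that case $\lim_{R\downarrow0}E(R)=E^*$ \cite{gallager,sgb}, so $E(R)\le E^*$ for all $R>0$. We now state our main result.

\begin{thm}\label{thm:main}
Consider a memoryless channel with finite input alphabet for which $d$ is finite and not identically zero. There is $c>0$ such that for every sufficiently large blocklength $N$, there is an entanglement-assisted code with at least $e^{cN}$ messages and error probability at most $e^{-(E^*+c)N}$.
\end{thm}

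\begin{cor}\label{cor:main}
We have $E_{\mathrm{ea}}(R)>E(R)$ for all sufficiently small $R>0$ on each of the following channels:
\begin{enumerate}
\item any DMC with positive capacity and no zero-error capacity;
\item the discrete-time AWGN channel with any signal-to-noise ratio $\mathrm{snr}>0$;
\item the Poisson channel with peak constraint $A>0$ and dark current $\lambda_0\ge0$;
\item the $(\sL,\alpha)$-OCPC with $2\le\sL<\infty$ and $\alpha\neq1$.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
Discarding the worst messages does not increase the average error probability, so Theorem \ref{thm:main} gives $E_{\mathrm{ea}}(R)\ge E^*+c$ for $0<R\le c$. This proves 1). In the other cases, we apply it to a finite set of inputs whose $E^*$ bounds $E(R)$ for the whole channel. For 2), the inputs $\pm\sqrt{\mathrm{snr}}$ give $E^*=\mathrm{snr}/4$, which is the zero-rate exponent \cite{shannon59}. For 3), on-off inputs on slots of unit length give $E^*=(\sqrt{A+\lambda_0}-\sqrt{\lambda_0})^2/4$, which is the zero-rate exponent \cite{wyner}. For 4), constant inputs on slots of unit length give $E^*=(1-1/\sL)(1-\sqrt\alpha)^2$, and $E(R)\le E^*$ by Theorem \ref{thm:me}.
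\end{IEEEproof}

The idea behind Theorem \ref{thm:main} is as follows. Each message has many codewords, and each codeword leaves the decoder with a different quantum state. By the Plotkin bound, a typical pair of codewords is at distance at most about $NE^*$. We perturb the states so that they become exactly orthogonal for all pairs except those that are farther apart than this. After the perturbation, the states of one message no longer add up to the same operator for every message, so the measurement needs a \emph{spare} outcome. The spare outcome is sent by an ordinary codeword at distance about $NE^*$ from the words of other messages. Since it is exponentially rare, the exponent improves.

\section{Moving the Overlaps to Distant Codewords}

Let $S(z):=z_1+\cdots+z_k$ on $\{\pm1\}^k$. Approximating $e^{\mathrm i\pi S/4}$ in $L^2$ requires degree about $k/2$. The source of our gain is that a smaller degree suffices in $L^{3/2}$. Our use of a polynomial approximation to cancel entries of a Hadamard-type matrix is inspired by the non-rigidity theorem of Alman and Williams \cite{aw}.

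\begin{lem}\label{lem:poly}
There is an absolute constant $0<c_0\le1$ such that for all sufficiently large $k$, some complex polynomial $p$ on $\{\pm1\}^k$ of degree at most $(1-c_0)k/2$ satisfies $\|p-e^{\mathrm i\pi S/4}\|_{3/2}\le e^{-c_0k}$.
\end{lem}

\begin{IEEEproof}
Let $\beta:=10^{-3}$, and write $e^{\mathrm i\pi S/4}=f_1f_2$, where $f_1:=e^{\mathrm i(\pi/4-\beta)S}$ and $f_2:=e^{\mathrm i\beta S}$. Since
\[
f_1(z)=\prod_{i=1}^k\big(\cos(\pi/4-\beta)+\mathrm iz_i\sin(\pi/4-\beta)\big),
\]
its squared Fourier coefficients give the degree a binomial distribution with parameter $(1-\sin2\beta)/2\le1/2-0.9\beta$. Let $p_1$ be the part of $f_1$ of degree at most $(1-\beta)k/2$. Then $\|p_1\|_2\le1$, and Hoeffding's inequality gives $\|f_1-p_1\|_2\le e^{-0.16\beta^2k}$.

Let $j:=\lceil\beta k/4\rceil$ and $p_2:=\sum_{l<j}(\mathrm i\beta S)^l/l!$, so that $|f_2-p_2|\le|\beta S|^j/j!$. Khintchine's inequality $\|S\|_q\le\sqrt{qk}$ and $j!\ge(j/e)^j$ give
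\[
\|f_2-p_2\|_6\le\big(e\beta\sqrt{6k/j}\big)^j\le\big(e\sqrt{24\beta}\big)^j\le2^{-\beta k/4}.
\]
The product $p:=p_1p_2$ has degree at most $(1-\beta/2)k/2$. By H\"older's inequality and $|f_2|=1$,
\[
\|f_1f_2-p\|_{3/2}\le\|f_1-p_1\|_2+\|p_1\|_2\|f_2-p_2\|_6,
\]
which is exponentially small in $k$.
\end{IEEEproof}

We now build the states of the decoder. Let $\gamma_1,\ldots,\gamma_\M$ be pairwise anticommuting Hermitian unitary matrices. Let $\mathcal H$ be the $n$-fold tensor power of the space on which they act, and let $\gamma_{m,i}$ be $\gamma_m$ acting on the $i$-th factor. For $s\in\{\pm1\}^n$, let
\[
\Pi_{m,s}:=\prod_{i=1}^n\frac{I+s_i\gamma_{m,i}}2 .
\]
For each $m$, these are orthogonal projections that sum to $I$. In this section and the next, $\tau:=\tr/\dim\mathcal H$, also for operators on larger spaces.

\begin{lem}\label{lem:states}
Fix $0<c_1\le1$, let $n$ be sufficiently large, and put $\xi:=e^{-c_1n/4}$. Let $\M\le2e^{c_1n/32}$. For each pair $m\neq m'$, let $\mathcal I_{mm'}=\mathcal I_{m'm}\subseteq[n]$ satisfy $c_0|\mathcal I_{mm'}|\ge c_1n$. Then there are a space $\mathcal K$, an operator $\rho\succeq0$ on $\mathcal H\oplus\mathcal K$ with $1\le\tau(\rho)\le4$, and maps $V_m:\mathcal H\to\mathcal H\oplus\mathcal K$ such that:
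\begin{enumerate}
\item $V_m^*V_m\succeq I$ and $G_m:=\rho-V_mV_m^*\succeq0$.
\item $\tau(G_m)\le5\xi$ and $\tau(\rho\sqrt{G_m})\le7\sqrt\xi$.
\item For $m\ne m'$, we have $\|V_m^*V_{m'}\|\le2^{n+1}$, and
\begin{equation}\label{eq:orth}
\Pi_{m,s}V_m^*V_{m'}\Pi_{m',s'}=0\quad\text{unless}\quad\sum_{i\in\mathcal I_{mm'}}s_is_i'\le-c_1n .
\end{equation}
\end{enumerate}
\end{lem}

\begin{IEEEproof}
We first find, for each pair $m<m'$, an operator close to $I$ that has the zeros required in (\ref{eq:orth}). Write $\mathcal I:=\mathcal I_{mm'}$ and $k:=|\mathcal I|$. For $i\in\mathcal I$, let
\[
J_i:=-\mathrm i\gamma_{m,i}\gamma_{m',i},\qquad U_i:=e^{-\mathrm i\pi J_i/4}=(I-\gamma_{m,i}\gamma_{m',i})/\sqrt2 .
\]
The $J_i$ are traceless Hermitian unitaries on different tensor factors, so their joint spectrum under $\tau$ is uniform on $\{\pm1\}^k$. Anticommutation gives
\begin{equation}\label{eq:intertwine}
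\gamma_{m,i}U_i=-U_i\gamma_{m',i},\qquad\gamma_{m,i}U_iJ_i=U_iJ_i\gamma_{m',i}.
\end{equation}
With $p$ from Lemma \ref{lem:poly}, define
\[
O_{mm'}:=\Big(\prod_{i\in\mathcal I}U_i\Big)\,p\big((J_i)_{i\in\mathcal I}\big),\qquad\Delta_{mm'}:=O_{mm'}-I .
\]
By (\ref{eq:intertwine}), the monomial $\prod_{i\in\mathcal A}J_i$ contributes to $\Pi_{m,s}O_{mm'}\Pi_{m',s'}$ only if $\mathcal A=\{i\in\mathcal I:s_i=s_i'\}$. In that case $\sum_{i\in\mathcal I}s_is_i'=2|\mathcal A|-k\le-c_0k\le-c_1n$, as required. Moreover, $\Delta_{mm'}$ is normal, and $|\Delta_{mm'}|$ is the function $|p-e^{\mathrm i\pi S/4}|$ evaluated at the $J_i$. Hence
\begin{equation}\label{eq:delta}
\tau|\Delta_{mm'}|\le e^{-c_1n},\qquad\tau|\Delta_{mm'}|^{3/2}\le e^{-c_1n},\qquad\|\Delta_{mm'}\|\le2^k\tau|\Delta_{mm'}|\le2^n .
\end{equation}

Next we realize all the $O_{mm'}$ at once. Let $\mathcal K:=\bigoplus_{m<m'}\mathcal H$, with one summand for each pair. Write $\Delta_{mm'}=\Omega_{mm'}|\Delta_{mm'}|$ with $\Omega_{mm'}$ unitary. Define maps $F_m:\mathcal H\to\mathcal K$ as follows. In the summand for $m<m'$, the component of $F_m$ is $|\Delta_{mm'}|^{1/2}\Omega_{mm'}^*$, the component of $F_{m'}$ is $|\Delta_{mm'}|^{1/2}$, and all other maps have component $0$. Let $V_mv:=v\oplus F_mv$. Then $V_m^*V_m\succeq I$, and $V_m^*V_{m'}=I+\Delta_{mm'}=O_{mm'}$ for $m<m'$. This proves 3), the case $m>m'$ following by taking adjoints.

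It remains to choose $\rho$. By the Cauchy--Schwarz inequality,
\[
F_mF_m^*\preceq\Theta:=\M\bigoplus_{l<l'}|\Delta_{ll'}| .
\]
By (\ref{eq:delta}), both $\tau(\Theta)$ and $\tau(\Theta^{3/2})$ are at most $\M^4e^{-c_1n}\le\xi^2$ for large $n$. Let
\[
\rho:=(1+\xi)I\oplus(1+\xi^{-1})\Theta\preceq2I\oplus2\xi^{-1}\Theta ,
\]
so that $1\le\tau(\rho)\le4$. The operator $V_mV_m^*$ is $I\oplus F_mF_m^*$ plus an off-diagonal part, which satisfies
\[
\pm\begin{pmatrix}0&F_m^*\\F_m&0\end{pmatrix}\preceq\xi I\oplus\xi^{-1}F_mF_m^*\preceq\xi I\oplus\xi^{-1}\Theta .
\]
Therefore $0\preceq G_m\preceq2\xi I\oplus3\xi^{-1}\Theta$, and $\tau(G_m)\le5\xi$. Since the square root is operator monotone,
\[
\tau(\rho\sqrt{G_m})\le2\sqrt{2\xi}+2\sqrt3\,\xi^{-3/2}\tau(\Theta^{3/2})\le7\sqrt\xi .
\]
This proves 1) and 2).
\end{IEEEproof}

\section{Codes beyond the Zero-Rate Exponent}

The decoder uses the square-root measurement. The following pairwise bound underlies Holevo's expurgated exponent \cite{holevo}. We include a proof for completeness.

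\begin{lem}\label{lem:holevo}
For matrices $X_1,\ldots,X_\M\succeq0$, there is a measurement $(D_m)$, depending measurably on them, with
\[
\sum_m\tr X_m(I-D_m)\le\sum_{m\ne m'}\tr\sqrt{X_m}\sqrt{X_{m'}} .
\]
\end{lem}

\begin{IEEEproof}
Take $D_m:=X^{-1/2}X_mX^{-1/2}$ on the support of $X:=\sum_mX_m$, completed arbitrarily. In this proof, $\|\cdot\|_2$ uses the unnormalized trace. Let $\Gamma$ be the block matrix $(\sqrt{X_m}\sqrt{X_{m'}})_{m,m'}$, let $\Lambda:=\bigoplus_m\sqrt{X_m}$, and let $Y:=\Gamma^{1/2}-\Lambda$. The blocks of $\Gamma^{1/2}$ are $\sqrt{X_m}X^{-1/2}\sqrt{X_{m'}}$, so the left side equals $\sum_{m\ne m'}\|(\Gamma^{1/2})_{mm'}\|_2^2\le\|Y\|_2^2$.

To bound $\|Y\|_2$, we may assume by continuity that $\Lambda$ is invertible. Let $C:=\Gamma-\Lambda^2=\Lambda Y+Y\Lambda+Y^2$ and $Y':=\Lambda^{-1/2}Y\Lambda^{-1/2}\succeq-I$. In an eigenbasis of $\Lambda$, with eigenvalues $\lambda_i$,
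\[
\tr CY'=\sum_{i,j}\frac{\lambda_i+\lambda_j}{\sqrt{\lambda_i\lambda_j}}|Y_{ij}|^2+\tr Y^2Y'\ge\|Y\|_2^2 .
\]
By the Cauchy--Schwarz inequality, $\|Y\|_2^2\le\|\Lambda^{-1/2}C\Lambda^{-1/2}\|_2^2$, which is the right side.
\end{IEEEproof}

We now prove Theorem \ref{thm:main}.

\begin{IEEEproof}
\emph{Constants.} Let $Q$ attain $E^*$. Since $E^*>0$, there are $a,b$ in the support of $Q$ with $d(a,b)>0$. Put $w:=\min\{Q(a),Q(b)\}$ and $c_1:=c_0w^2/2$. For letters $u,\bar u,v$, define
\[
d_3(u,\bar u,v):=\min\Big\{-\ln\int(W_uW_{\bar u})^{1/4}W_v^{1/2},\ \frac{d(u,v)+d(\bar u,v)}2+1\Big\}.
\]
By the Cauchy--Schwarz inequality, $d_3(u,\bar u,v)\ge(d(u,v)+d(\bar u,v))/2$. Since $d$ is finite, equality requires $W_u$ to be a positive multiple of $W_{\bar u}$ on $\{W_v>0\}$. Equality at both $(a,b,a)$ and $(a,b,b)$ would force $W_a=W_b$. Hence $\E[d_3]=E^*+\kappa$ for some $\kappa>0$, when the three letters are i.i.d.\ with law $Q$. Fix positive integers $\ell$ and $K$ with
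\begin{equation}\label{eq:const}
\ell\,d(a,b)\,c_1\ge3,\qquad K\kappa/2\ge2\ell E^*+3 .
\end{equation}
The blocklength is $N:=(2\ell+K)n$, where $n\to\infty$.

\emph{Codewords.} Each codeword consists of $n$ blocks of length $2\ell$, followed by a suffix of length $Kn$. Introduce a symbol $*$, and let $\tilde Q$ be obtained from $Q$ by moving mass $w/2$ from each of $a$ and $b$ to $*$. For each message $m$, independently draw
\[
t_m\sim\tilde Q^n,\qquad\bar t_m\sim Q^n,\qquad u_m\sim Q^{Kn},\qquad\bar u_m\sim Q^{Kn}.
\]
Message $m$ has the following $2^n+1$ words.
\begin{itemize}
\item The \emph{regular} word $x_{m,s}$, for $s\in\{\pm1\}^n$, has suffix $u_m$. If $t_{m,i}\ne*$, its $i$-th block repeats the letter $t_{m,i}$. If $t_{m,i}=*$, its $i$-th block is $a^\ell b^\ell$ for $s_i=1$, and $b^\ell a^\ell$ for $s_i=-1$.
\item The \emph{spare} word $\bar x_m$ has suffix $\bar u_m$, and its $i$-th block repeats $\bar t_{m,i}$.
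\end{itemize}
Extend $d$ to words by summing over positions, so that $\int\sqrt{W_xW_{x'}}=e^{-d(x,x')}$. Extend it to $*$ by averaging over $a$ and $b$ in each argument, so that $d(*,*)=d(a,b)/2$. For $m\neq m'$, let $\mathcal I_{mm'}:=\{i:t_{m,i}=t_{m',i}=*\}$. Then
\begin{align*}
d(x_{m,s},x_{m',s'})&=2\ell\,d(t_m,t_{m'})+d(u_m,u_{m'})-\ell\,d(a,b)\sum_{i\in\mathcal I_{mm'}}s_is_i',\\
d(x_{m,s},\bar x_{m'})&=2\ell\,d(t_m,\bar t_{m'})+d(u_m,\bar u_{m'}),\\
d(\bar x_m,\bar x_{m'})&=2\ell\,d(\bar t_m,\bar t_{m'})+d(\bar u_m,\bar u_{m'}).
\end{align*}
In each line, the first two terms do not involve $s$ or $s'$, and together they form a sum of $(K+1)n$ bounded independent variables with total mean $NE^*$. Let $\M:=\lceil e^{rn}\rceil$ for a sufficiently small constant $0<r\le c_1/32$. By Hoeffding's inequality and a union bound over $O(\M^2)$ events, for large $n$ we can fix the random choices so that for all $m\ne m'$:
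\begin{enumerate}
\item $|\mathcal I_{mm'}|\ge w^2n/2$;
\item each of these three sums is at least $NE^*-c_1n/32$;
\item $\sum_jd_3(u_{m,j},\bar u_{m,j},v_j)\ge Kn(E^*+\kappa/2)$ for $v\in\{u_{m'},\bar u_{m'}\}$.
\end{enumerate}
Put $\zeta:=\exp(-NE^*+c_1n/32)$. For every word $x'$ of a message $m'\ne m$, we have
\begin{equation}\label{eq:triple}
\int(W_{x_{m,s}}W_{\bar x_m})^{1/4}W_{x'}^{1/2}\le e^{-Kn(E^*+\kappa/2)}\le\zeta e^{-3n}.
\end{equation}
Here the first inequality holds by 3), because each position outside the suffix contributes a factor at most $1$. The second is due to (\ref{eq:const}).

\emph{The code.} By 1), Lemma \ref{lem:states} applies to the sets $\mathcal I_{mm'}$. For every $m$, it gives a decomposition of the same operator into positive parts,
\[
\rho=\sum_sV_m\Pi_{m,s}V_m^*+G_m .
\]
The parties share the canonical purification of $\rho/\tr\rho$. The encoder uses the measurement with an element $(\rho^{-1/2}\sigma\rho^{-1/2})^{\mathsf T}$ for each part $\sigma$, on the support of its reduced state. The corresponding outcome leaves the decoder with the unnormalized state $\sigma/\tr\rho$ \cite{hjw}. The encoder sends $x_{m,s}$ on outcome $s$, and $\bar x_m$ on the remaining outcome. At a given channel output, the decoder then holds $X_m/\tr\rho$, where
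\[
X_m:=A_m+B_m,\qquad A_m:=\sum_sW_{x_{m,s}}V_m\Pi_{m,s}V_m^*,\qquad B_m:=W_{\bar x_m}G_m .
\]
By Lemma \ref{lem:holevo} and $\tau(\rho)\ge1$, there is a decoder with error probability
\begin{equation}\label{eq:err}
\epsilon\le\frac1\M\sum_{m\ne m'}\int\tau\big(\sqrt{X_m}\sqrt{X_{m'}}\big).
\end{equation}
Write $\sqrt{X_m}=\sqrt{A_m}+\sqrt{B_m}+Z_m$. We bound the terms in (\ref{eq:err}) according to this decomposition.

\emph{Main terms.} Let $\hat A_m:=\sum_s\sqrt{W_{x_{m,s}}}\,V_m\Pi_{m,s}V_m^*$. Since $V_m^*V_m\succeq I$, we have $\hat A_m^2\succeq A_m$, and hence $\sqrt{A_m}\preceq\hat A_m$. Therefore
\begin{align*}
\int\tau\big(\sqrt{A_m}\sqrt{A_{m'}}\big)&\le\sum_{s,s'}e^{-d(x_{m,s},x_{m',s'})}\|\Pi_{m,s}V_m^*V_{m'}\Pi_{m',s'}\|_2^2\\
&\stackrel{(a)}\le\zeta e^{-3n}\|V_m^*V_{m'}\|_2^2\le\zeta e^{-3n}4^{n+1}\le4\zeta e^{-n},
\end{align*}
where (a) is due to (\ref{eq:orth}), condition 2) above, and (\ref{eq:const}). Similarly,
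\begin{align*}
\int\tau\big(\sqrt{A_m}\sqrt{B_{m'}}\big)&\le\zeta\,\tau\big(V_mV_m^*\sqrt{G_{m'}}\big)\le\zeta\,\tau\big(\rho\sqrt{G_{m'}}\big)\le7\zeta\sqrt\xi,\\
\int\tau\big(\sqrt{B_m}\sqrt{B_{m'}}\big)&\le\zeta\,\tau\big(\sqrt{G_m}\sqrt{G_{m'}}\big)\le5\zeta\xi .
\end{align*}

\emph{Remainders.} The Powers--St\o rmer inequality $\|\sqrt X-\sqrt{X'}\|_2^2\le\tau|X-X'|$ \cite{ps} gives $\|\sqrt{X_m}-\sqrt{A_m}\|_2\le\sqrt{\tau(B_m)}$. Hence $\|Z_m\|_2\le2\sqrt{\tau(B_m)}$, and by symmetry $\|Z_m\|_2\le2\sqrt{\tau(A_m)}$. Since $\tau(\rho)\le4$,
\[
\|Z_m\|_2\le2\big(\tau(A_m)\tau(B_m)\big)^{1/4}\le4\sum_s(W_{x_{m,s}}W_{\bar x_m})^{1/4}.
\]
Also, both $\|\sqrt{X_{m'}}\|_2$ and $\|\sqrt{A_{m'}}+\sqrt{B_{m'}}\|_2$ are at most $2\sum_{x'}\sqrt{W_{x'}}$, where $x'$ ranges over the words of $m'$. The terms that remain in $\tau(\sqrt{X_m}\sqrt{X_{m'}})$ are $\tau(Z_m\sqrt{X_{m'}})$ and $\tau((\sqrt{A_m}+\sqrt{B_m})Z_{m'})$. By the Cauchy--Schwarz inequality and (\ref{eq:triple}), each has integral at most $8\cdot2^n(2^n+1)\zeta e^{-3n}\le16\zeta e^{-n}$.

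Since $e^{-n}\le\xi\le\sqrt\xi$, adding the bounds gives
\begin{equation}\label{eq:pair}
\int\tau\big(\sqrt{X_m}\sqrt{X_{m'}}\big)\le55\,\zeta\sqrt\xi .
\end{equation}
By (\ref{eq:err}) and $\M\le2e^{c_1n/32}$, we obtain $\epsilon\le110\exp(-NE^*-c_1n/16)$. The ratio $N/n$ is constant, and other blocklengths are handled by leaving a bounded number of channel uses idle. The theorem follows.
\end{IEEEproof}

\begin{rem}
The shared state above is very large, but independent copies of one fixed state suffice. Fix a large $n$, and treat the $\M$ messages as letters. By (\ref{eq:pair}), the pairwise quantity in Lemma \ref{lem:holevo} is at most $e^{-\delta}$ for distinct letters, where $(1-1/\M)\delta>NE^*$. This quantity is multiplicative under tensor products. An outer Gilbert--Varshamov code with relative distance just below $1-1/\M$ and small positive rate therefore has an exponent above $E^*$ per channel use.
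\end{rem}

\section{Maximally Entangled States}

The operator $\rho$ in Lemma \ref{lem:states} is close to a multiple of a projection in normalized trace distance. We now show that on the OCPC, the difference is essential. The proof combines a reduction to classical testing, in the spirit of \cite{ns}, with the usual Plotkin argument. It covers unassisted codes, for which the dimension is $1$.

\begin{thm}\label{thm:me}
For the $(\sL,\alpha)$-OCPC with $\sL<\infty$ and every $R>0$,
\[
E(R)\le E_{\mathrm{me}}(R)\le(1-1/\sL)(1-\sqrt\alpha)^2 .
\]
\end{thm}

\begin{IEEEproof}
Normalize $\tau(I)=1$, and transpose the operators of the encoder, so that joint outcome probabilities are $\tau(P_{m,x}D)$. For each $m,m'$, the numbers $\pi_{mm'}(x,x'):=\tau(P_{m,x}P_{m',x'})$ form a probability distribution. Let $\epsilon_m$ be the error probability given $m$. For $m\ne m'$, using $I-D_m\succeq(I-D_m)^2$ and $I-D_{m'}\succeq D_m^2$,
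\begin{align*}
\epsilon_m+\epsilon_{m'}&\ge\sum_{x,x'}\int\Big(W_x\|P_{m,x}^{1/2}(I-D_m)P_{m',x'}^{1/2}\|_2^2+W_{x'}\|P_{m,x}^{1/2}D_mP_{m',x'}^{1/2}\|_2^2\Big)\\
&\ge\frac12\sum_{x,x'}\pi_{mm'}(x,x')\int\min\{W_x,W_{x'}\}.
\end{align*}
Suppose that $x$ and $x'$ differ for a total time $u$. Then $\int\sqrt{W_xW_{x'}}=e^{-u(1-\sqrt\alpha)^2}$. Under the law proportional to $\sqrt{W_xW_{x'}}$, the variable $\ln(W_x/W_{x'})$ is $\ln\alpha$ times the difference of two independent $\mathrm{Poi}(u\sqrt\alpha)$ variables (it is $0$ if $\alpha=0$). By Jensen's inequality,
\[
\int\min\{W_x,W_{x'}\}\ge\exp\big(-u(1-\sqrt\alpha)^2-b_\alpha\sqrt T\big),
\]
where $b_\alpha:=\alpha^{1/4}|\ln\alpha|$ and $b_0:=0$.

For each $t$, the operators $\bar P_{t,i}:=\M^{-1}\sum_m\sum_{x:\,x(t)=i}P_{m,x}$ sum to $I$ over $i\in[\sL]$, so $\sum_i\tau(\bar P_{t,i}^2)\ge1/\sL$. Hence the mean of $u$ under $\pi_{mm'}$, averaged over all $\M^2$ pairs, is at most $(1-1/\sL)T$. Averaging over distinct pairs and applying Jensen's inequality again,
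\[
\epsilon^*_{\mathrm{me}}(T,\M)\ge\frac14\exp\Big(-\frac{\M}{\M-1}(1-1/\sL)(1-\sqrt\alpha)^2T-b_\alpha\sqrt T\Big).
\]
The result follows by letting $T\to\infty$.
\end{IEEEproof}

\section{The Perfect OCPC}

The $(\sL,0)$-OCPC has $E^*=1-1/\sL$, and entanglement improves on this for every finite $\sL\ge2$. We now show that the gain disappears for $\sL=\infty$, at every rate. Li \cite{li} showed that unassisted codes gain nothing from letting several messages block the same band. With entanglement, the events that two messages remain consistent with the output are projections that need not commute, and a different argument is needed. As in the straight-line bound of \cite{sgb}, we split the duration into two phases.

\begin{thm}\label{thm:perfect}
For the perfect OCPC and $16\le\M\le16e^T$,
\[
2^{-10}\,\M e^{-T}\le\epsilon^*_{\mathrm{ea}}(T,\M)\le\epsilon^*(T,\M)\le\M e^{-T}/2 .
\]
As a result, $E_{\mathrm{ea}}(R)=E(R)=1-R$ for $0<R<1$.
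\end{thm}

\begin{IEEEproof}
The upper bound follows from the formula $\epsilon^*(T,\M)=1-e^T\M^{-1}(1-(1-e^{-T})^\M)$ in \cite{li}. For the lower bound, consider a code with shared state $\psi$ and error probability $\epsilon$, and write $\langle O\rangle:=\langle\psi,O\psi\rangle$. By adding ancillas to the encoder, we may assume that each $(P_{m,x})_x$ is a projective measurement.

Expectations below are over a Poisson process $Y$ of intensity $1$ on $\mathbb N\times[0,T]$. For a set $A$ of finite measure $|A|$, let $L(A):=e^{|A|}\mathbf 1\{Y(A)=0\}$, which has mean $1$. The output density for input $x$ is $L$ evaluated at the graph of $x$. Put $T_1:=\ln(\M/16)$ and $T_2:=T-T_1$. Let $F_m$ (resp.\ $G_m$) be the sum of $P_{m,x}$ over those $x$ whose graph contains no point of $Y$ up to time $T_1$ (resp.\ $T$). These are projections with $G_m\preceq F_m$, $\E[F_m]=e^{-T_1}I$ and $\E[G_m]=e^{-T}I$. Moreover,
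\begin{equation}\label{eq:errperf}
\sum_m\E\langle G_m(I-D_m)\rangle=\M e^{-T}\epsilon .
\end{equation}

We first show that many pairs of messages overlap at time $T_1$. Let $F:=\sum_mF_m$ and $H:=(F+4I)^{-1}$. Then
\[
\sum_{m\ne m'}F_mHF_{m'}=FHF-\sum_mF_mHF_m\succeq F-4I-F/4 ,
\]
and the right side has mean $8I$. Averaging over a uniformly random subset of $[\M]$, we find a fixed set $\mathcal S\subseteq[\M]$ with
\begin{equation}\label{eq:cut}
\mathrm{Re}\sum_{m\in\mathcal S,\,m'\notin\mathcal S}\E\langle F_mHF_{m'}\rangle\ge2 .
\end{equation}

Next we carry these overlaps through the second phase. Let $A_x$ be the part of the graph of $x$ after time $T_1$, so $|A_x|=T_2$. Define
\[
K_{mm'}:=\sum_{x,x'}L(A_x\cup A_{x'})\,P_{m,x}F_mHF_{m'}P_{m',x'} .
\]
The two phases are independent, so $\E[K_{mm'}]=\E[F_mHF_{m'}]$. Also $K_{mm'}^*=K_{m'm}$ and $K_{mm'}=G_mK_{mm'}$. Let $\mathcal O(m)$ be whichever of $\mathcal S$ and its complement does not contain $m$, and put
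\[
B_m:=\sum_{m'\in\mathcal O(m)}D_{m'},\qquad\Sigma_m:=\sum_{m'\in\mathcal O(m)}G_{m'},\qquad v_m:=\sum_{m'\in\mathcal O(m)}K_{mm'}\psi .
\]
The operators $B_m$ commute with those of the encoder, and $B_m+B_{m'}=I$ for $m'\in\mathcal O(m)$. Hence the left side of (\ref{eq:cut}) equals $\mathrm{Re}\sum_m\E\langle G_mB_m\psi,v_m\rangle$. Since $B_m^2\preceq I-D_m$, the Cauchy--Schwarz inequality and (\ref{eq:errperf}) give
\begin{equation}\label{eq:cs}
4\le\M e^{-T}\epsilon\sum_m\E\|v_m\|^2 .
\end{equation}

To bound the last sum, note that for fixed vectors $z_j$ and sets $A,A_j$ of finite measure,
\begin{equation}\label{eq:dom}
\E\Big\|\sum_jL(A\cup A_j)z_j\Big\|^2\le e^{|A|}\,\E\Big\|\sum_jL(A_j)z_j\Big\|^2 .
\end{equation}
Indeed, $L(A\cup A_j)=L(A)L(A_j\setminus A)$. The first factor has second moment $e^{|A|}$ and is independent of the points outside $A$. The second factor is the conditional expectation of $L(A_j)$ given those points, so (\ref{eq:dom}) follows from Jensen's inequality.

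We write $\|v_m\|^2=\sum_x\|P_{m,x}v_m\|^2$, and apply (\ref{eq:dom}) to each term with $A=A_x$, conditionally on the first phase. Since $\sum_{x'}L(A_{x'})F_{m'}P_{m',x'}=e^{T_2}G_{m'}$, summing over $x$ gives
\[
\E\|v_m\|^2\le e^{3T_2}\,\E\|F_mH\Sigma_m\psi\|^2 .
\]
For all $m$ on the same side of the partition, $\Sigma_m$ is the same operator $\Sigma\preceq F$. The sum of $\|F_mH\Sigma\psi\|^2$ over these $m$ is at most
\[
\langle\Sigma HFH\Sigma\rangle\le\langle\Sigma H\Sigma\rangle\le\langle\Sigma(\Sigma+4I)^{-1}\Sigma\rangle\le\langle\Sigma\rangle .
\]
Adding the two sides, $\sum_m\E\|v_m\|^2\le e^{3T_2}\M e^{-T}$. Finally, $\M e^{-T}=16e^{-T_2}$, so (\ref{eq:cs}) gives $\epsilon\ge e^{-T_2}/64=2^{-10}\M e^{-T}$.
\end{IEEEproof}

\begin{rem}
For the channels in Corollary \ref{cor:main}, it remains open to find $\lim_{R\downarrow0}E_{\mathrm{ea}}(R)$, and to decide whether the gain persists up to the critical rate.
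\end{rem}

\begin{thebibliography}{99}
\bibitem{li} C. T. Li, ``One-cold Poisson channel: A simple continuous-time channel with zero dispersion,'' arXiv:2601.09894, 2026.
\bibitem{bsst} C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, ``Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
\bibitem{matthews} W. Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
\bibitem{shannon59} C. E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, 1959.
\bibitem{gallager} R. G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, 1965.
\bibitem{sgb} C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels, I and II,'' \emph{Inf. Control}, vol.~10, 1967.
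\bibitem{wyner} A. D. Wyner, ``Capacity and error exponent for the direct detection photon channel, Parts I and II,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.
\bibitem{umlaut} F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, and L. Lami, ``Umlaut information,'' arXiv:2503.18910, 2025.
\bibitem{prevedel} R. Prevedel, Y. Lu, W. Matthews, R. Kaltenbaek, and K. J. Resch, ``Entanglement-enhanced classical communication over a noisy classical channel,'' \emph{Phys. Rev. Lett.}, vol.~106, 2011.
\bibitem{yaojafar} Y. Yao and S. A. Jafar, ``Quantum entanglement assistance improves the capacity and activates the zero-error capacity of classical channels with causal CSIT,'' arXiv:2603.20416, 2026.
\bibitem{clmw} T. S. Cubitt, D. Leung, W. Matthews, and A. Winter, ``Improving zero-error classical communication with entanglement,'' \emph{Phys. Rev. Lett.}, vol.~104, 2010.
\bibitem{leung} D. Leung, L. Man\v{c}inska, W. Matthews, M. Ozols, and A. Roy, ``Entanglement can increase asymptotic rates of zero-error classical communication over classical channels,'' \emph{Commun. Math. Phys.}, vol.~311, 2012.
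\bibitem{mancinska} L. Man\v{c}inska, ``The right entanglement for perfect nonlocality and zero-error communication,'' arXiv:2610.06512, 2026.
\bibitem{cmrssw} T. Cubitt, L. Man\v{c}inska, D. E. Roberson, S. Severini, D. Stahlke, and A. Winter, ``Bounds on entanglement-assisted source-channel coding via the Lov\'asz $\vartheta$ number and its variants,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{aw} J. Alman and R. Williams, ``Probabilistic rank and matrix rigidity,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{holevo} A. S. Holevo, ``Reliability function of general classical-quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, 2000.
\bibitem{hjw} L. P. Hughston, R. Jozsa, and W. K. Wootters, ``A complete classification of quantum ensembles having a given density matrix,'' \emph{Phys. Lett. A}, vol.~183, 1993.
\bibitem{ps} R. T. Powers and E. St\o rmer, ``Free states of the canonical anticommutation relations,'' \emph{Commun. Math. Phys.}, vol.~16, 1970.
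\bibitem{ns} M. Nussbaum and A. Szko\l a, ``The Chernoff lower bound for symmetric quantum hypothesis testing,'' \emph{Ann. Statist.}, vol.~37, 2009.
\end{thebibliography}

\end{document}
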